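# Exact performance of the gradient method on smooth convex functions for most long sequences of step sizes in [0,2]

Claude

*Autonomous unpublished manuscript*

## Abstract

Daccache proposed explicit formulas for the worst case of $N$ steps of the gradient method with arbitrary normalized step sizes in $[0,2]$. We determine how much of the cube $[0,2]^N$ such formulas describe as $N\to\infty$.

For smooth convex functions, his small step formula is exact on a fraction $1-\frac1{2N}+O(N^{-2})$ of the cube, whereas the largest cube on which it was known has relative volume $(3/4)^N$. Adding a second formula leaves out a fraction $O(N^{-2})$. No one-dimensional example can improve this order: an explicit function of two variables is worse than every function of one variable on a fraction at least $(\frac5{16}-o(1))N^{-2}$.

We also find, up to an additive constant, the length of a warm-up with steps at most $\sqrt2$ after which the small step formula is exact for all remaining steps in $[0,2]$. Finally, for strongly convex functions with fixed $\mu/L\in(0,1/2)$, his three-block formulas are exponentially too small outside an exponentially small fraction of the cube.

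# Chapter 1. Introduction

The performance estimation framework [DT14, THG17] computes the exact worst case of a first-order method once its coefficients are given. It is much harder to describe that value as a function of the coefficients. We study this question for the gradient method

$$x_k=x_{k-1}-\frac{h_k}{L}\nabla f(x_{k-1}),\qquad k=1,\dots,N,\tag{GM}$$

where the steps $\mathbf h=(h_1,\dots,h_N)$ are nonnegative and chosen in advance.

**Notations 1.1.** Let $\mathcal F_{\mu,L}(\mathbb R^d)$ be the class of $L$-smooth $\mu$-strongly convex functions. We set

$$w(\mathbf h)=\sup\frac{2\,(f(x_N)-f(x_*))}{L\|x_0-x_*\|^2},$$

where the supremum is over all $d$, all $f\in\mathcal F_{0,L}(\mathbb R^d)$ with a minimizer $x_*$, and all $x_0\ne x_*$. Restricting to $d=1$ defines $w^{(1)}(\mathbf h)$. Restricting to $\mathcal F_{\kappa L,L}$ defines $w_\kappa(\mathbf h)$. We also write

$$T_k=1+2\sum_{j>k}h_j,\qquad c_k=h_k(2-h_k),\qquad b(\mathbf h)=\max\Big(\frac1{T_0},\frac{(1-h_1)^2}{T_1}\Big).$$

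From numerical experiments, Daccache [Dac19] conjectured that $[0,2]^N$ splits into $2^N$ regimes, in which each step is small (S) or big (B). The two terms of $b$ are his formulas for the regimes $S^N$ and $(B,S^{N-1})$. He observed that the first seems to take over most of the cube as $N$ grows [Dac19, Section 4.4.1]. He found no formula for $(B,B,S)$.

The equality $w=1/T_0$ has been proved in several cases:

- Constant steps are treated in [DT14, TV23] and settled in [Kim24].
- Following [AP25], the equality holds for specially composed sequences [GSW25, ZJ26].
- Grimmer and Shen [GS26] recently proved it on $[0,3/2]^N$, by an induction on Moreau envelopes.

The last work is the closest to ours. Its argument applies somewhat beyond the stated cube, but still only to a vanishing fraction of $[0,2]^N$ (Example 4.1). We extend that induction so that early steps can compensate for later steps close to 2.

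The work has three parts.

- Chapters 2 and 3 give the tools and the lower bounds, including a two-dimensional example for two big steps followed by any number of other steps.
- Chapter 4 proves the upper bounds. For instance, $\lceil2\sqrt N\rceil$ initial unit steps force $w=1/T_0$ for all later steps in $[0,2]$ (Theorem 4.5).
- Chapter 5 measures the regimes. Theorem 5.1 proves Daccache's observation with its exact first-order term, and shows that the sets $\{w\neq b\}$ and $\{w>w^{(1)}\}$ both have relative volume $\Theta(N^{-2})$. Theorem 5.4 shows that the picture is reversed for fixed $\mu/L\in(0,1/2)$.

# Chapter 2. Elements of convex analysis

By translation and scaling we take $L=1$, $x_*=0$ and $f(x_*)=0$. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

## 2.1 Inequalities along GM

We use the standard interpolation inequalities [THG17]

$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\tfrac12\|g_i-g_j\|^2,\qquad i,j\in\{0,\dots,N,*\}.$$

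Adding two opposite ones gives $\langle g_i-g_j,x_i-x_j\rangle\ge\|g_i-g_j\|^2$. With $\Delta_k=g_k-g_{k-1}$, we obtain

$$2(f_{k-1}-f_k)\ge h_k(\|g_{k-1}\|^2+\|g_k\|^2)-(h_k-1)\|\Delta_k\|^2,\tag{2.1}$$

$$h_k(\|g_{k-1}\|^2-\|g_k\|^2)\ge(2-h_k)\|\Delta_k\|^2,\tag{2.2}$$

$$\|x_k\|^2\le\|x_{k-1}\|^2-c_k\|g_{k-1}\|^2.\tag{2.3}$$

In particular, steps in $[0,2]$ increase neither $\|g_k\|$ nor $\|x_k\|$.

## 2.2 Moreau envelopes

The conjugate $f^*$ is 1-strongly convex, so $\psi=f^*-\frac12\|\cdot\|^2$ is closed and convex. Since $0\le f\le\frac12\|\cdot\|^2$, we have $\psi\ge0$ and $\psi(0)=0$.

**Definition 2.1.** For $T\ge1$, let

$$W_T(x)=\max_p\Big\{\langle p,x\rangle-\psi(p)-\frac T2\|p\|^2\Big\}.$$

This is the Moreau envelope of $f$ with parameter $T-1$. For $T=1$ it equals $f$, and the maximizer is $g=\nabla f(x)$. Hence

$$\psi(g)=\langle g,x\rangle-f(x)-\tfrac12\|g\|^2,\qquad \psi(q)\ge\psi(g)+\langle x-g,q-g\rangle\quad\text{for all }q.\tag{2.4}$$

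**Proposition 2.1.** *Let $T\ge1$ and $g=\nabla f(x)$. Then:*

1. *$0\le W_T(x)\le\|x\|^2/(2T)$.*
2. *$f(x)\le W_T(x)+\frac{T-1}2\|g\|^2$.*
3. *The maximizer $q$ defining $W_T(x)$ satisfies $\|q\|\le\|g\|$.*
4. *The function $\sqrt{2TW_T}$ is 1-Lipschitz.*

*Proof.* Item 1 follows from $\psi\ge0=\psi(0)$. Item 2 follows by choosing $p=g$.

For item 3, compare $q$ with $g$ in each of the two maximization problems. Adding the two inequalities gives $(T-1)(\|q\|^2-\|g\|^2)\le0$. If $T=1$, then $q=g$.

For item 4, $W_T$ is nonnegative and $1/T$-smooth, so $\|\nabla W_T\|^2\le2W_T/T$. The descent lemma then gives $2TW_T(x+y)\le(\sqrt{2TW_T(x)}+\|y\|)^2$. □

# Chapter 3. Identification of worst-case functions

For a compact convex set $C$ containing $0$, let

$$f_C(x)=\max_{p\in C}\{\langle p,x\rangle-\tfrac12\|p\|^2\}.$$

This function is convex and 1-smooth, and it attains its minimum $0$ at the origin. Its gradient is the projection onto $C$.

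**Proposition 3.1.** *Let $q\in C$ be a unit vector with $\langle q,p\rangle\le1$ for all $p\in C$. If GM applied to $f_C$ reaches $x_k=T_kq$, then $2f_C(x_N)=T_k$.*

*Proof.* The projection of $sq$ is $q$ for every $s\ge1$. All remaining gradients therefore equal $q$, and $x_N=\frac{T_k+1}2q$. □

## 3.1 At most one big step

For $T\ge1$ we have

$$(1-h)^2(T+2h)-T=h\,[\,2(1-h)^2-T(2-h)\,].$$

The bracket is convex in $h$, nonpositive at $0$ and $3/2$, and positive at $2$. Let $\theta(T)\in[3/2,2)$ be its largest root. Then

$$\frac{(1-h_1)^2}{T_1}\le\frac1{T_0}\iff h_1\le\theta(T_1).\tag{3.1}$$

The next examples are of the usual Huber type. See [DT14], and [Elo22] for worst-case functions with two and three steps.

**Example 3.1.** Take $C=[0,1]$ and $x_0=T_0$. Proposition 3.1 gives $w^{(1)}\ge1/T_0$.

If $h_1>1$, take $x_0=-T_1/(h_1-1)$ and $C=[x_0,1]$. Then $x_1=T_1$, which gives $w^{(1)}\ge(1-h_1)^2/T_1$. Using (3.1) when $h_1\le1$, we conclude that

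$$b(\mathbf h)\le w^{(1)}(\mathbf h)\le w(\mathbf h)\qquad\text{for all }\mathbf h.\tag{3.2}$$

## 3.2 Two big steps

On a line, two reflections through the minimizer return to the starting point, where the gradient is large. In the plane, the second step can instead turn towards a direction of small slope.

**Proposition 3.2.** *If $N\ge2$ and $h_1,h_2>1$, then a function of two variables gives*

$$w(\mathbf h)\ge\frac{(h_1-1)^2(h_2-1)}{T_2+h_2}.\tag{3.3}$$

*Proof.* Put $T=T_2$ and $A=\sqrt{T(T+h_2)/(h_2-1)}$. Define

$$x_0=\Big(\frac A{h_1-1},0\Big),\qquad v=-\frac1{h_2}(A,T),\qquad q=(0,1),\qquad C=\operatorname{conv}\{0,x_0,v,q\}.$$

Since $x_0\in C$, we have $g_0=x_0$ and $x_1=(-A,0)$. The vector $z=x_1-v=\frac1{h_2}(-(h_2-1)A,\,T)$ satisfies

$$\langle z,v\rangle=\frac{(h_2-1)A^2-T^2}{h_2^2}=\frac T{h_2}=\langle z,q\rangle,\qquad\langle z,x_0\rangle<0.$$

So $v$ maximizes $\langle z,\cdot\rangle$ on $C$, which means that $v$ is the projection of $x_1$. Thus $x_2=x_1-h_2v=Tq$. Proposition 3.1 gives $2f_C(x_N)=T$, and dividing by $\|x_0\|^2$ gives (3.3). □

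# Chapter 4. Proofs for worst-case bounds

**Definition 4.1.** A sequence $\mathbf h$ is *certified* if $f(x_N)\le W_{T_0}(x_0)$ for every $f$ and every $x_0$. The empty sequence is certified.

We write $\mathbf h^{>k}=(h_{k+1},\dots,h_N)$. If $\mathbf h^{>k}$ is certified, then

$$2f(x_N)\le2W_{T_k}(x_k)\le\|x_k\|^2/T_k.\tag{4.1}$$

By (3.2), every certified $\mathbf h$ satisfies $w=w^{(1)}=b=1/T_0$.

## 4.1 One step of GM

The case $U=T+2h$ of the following inequality corresponds to the noiseless induction step of [GS26]. The idea of moving a comparison point by convex combinations also appears in [ZG25]. We need to leave $U$ free.

**Proposition 4.1.** *Let $h\ge0$ and $T,U\ge1$ satisfy*

$$U+\frac1U\ge T+2h+\frac{(1-h)^2}T.\tag{4.2}$$

*Then, for every $x$ and $g=\nabla f(x)$,*

$$W_T(x-hg)\le W_U(x)+\frac{U-T-2h}2\|g\|^2.$$

*Proof.* Condition (4.2) can be written as $(U-1)^2/U\ge(T+h-1)^2/T$. The function $(s-1)^2/s$ is increasing on $[1,\infty)$, so $U\ge T$. If $U=1$, then $T=1$ and $h=0$, and there is nothing to prove. Otherwise set

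$$\alpha=\frac{T+h-1}{U-1},\qquad\text{so that}\qquad\alpha^2\le\frac TU\le1.$$

Let $q$ be the maximizer defining $W_T(x-hg)$. Put $u=q-g$ and $p=g+\alpha u$. Convexity and (2.4) give

$$\psi(p)\le\alpha\psi(q)+(1-\alpha)\psi(g)\le\psi(q)-(1-\alpha)\langle x-g,u\rangle.$$

Using $p$ in the definition of $W_U(x)$, we obtain

$$\begin{aligned}W_U(x)-W_T(x-hg)&\ge h\langle q,g\rangle+\tfrac T2\|q\|^2-(1-\alpha)\langle g,u\rangle-\tfrac U2\|p\|^2\\&=\tfrac{T+2h-U}2\|g\|^2+\big(T+h-1-\alpha(U-1)\big)\langle g,u\rangle+\tfrac{T-U\alpha^2}2\|u\|^2.\end{aligned}$$

The middle term is zero and the last is nonnegative. □

**Theorem 4.2.** *Suppose that $\mathbf h^{>1}$ is certified. Then $w(\mathbf h)=w^{(1)}(\mathbf h)=b(\mathbf h)$ for every $h_1\ge0$. If moreover $h_1\le\theta(T_1)$, then $\mathbf h$ is certified.*

*Proof.* Write $\theta=\theta(T_1)$. If $h_1\le\theta$, then (3.1) gives (4.2) with $T=T_1$ and $U=T_0$. Hence $f(x_N)\le W_{T_1}(x_1)\le W_{T_0}(x_0)$.

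If $h_1>\theta$, apply Proposition 4.1 with $h=\theta$, $T=T_1$ and $U=T_1+2\theta$. It gives

$$2T_1W_{T_1}(x_0-\theta g_0)\le\frac{T_1}{T_1+2\theta}\|x_0\|^2=(\theta-1)^2\|x_0\|^2.$$

By item 4 of Proposition 2.1 and $\|g_0\|\le\|x_0\|$,

$$\sqrt{2T_1W_{T_1}(x_1)}\le(\theta-1)\|x_0\|+(h_1-\theta)\|g_0\|\le(h_1-1)\|x_0\|.$$

Thus $w\le b$ in both cases, and (3.2) concludes. □

The boundary value $h_1=\theta(T_1)$ is the step obtained in [GSW25, ZJ26] by joining the empty sequence to $\mathbf h^{>1}$.

## 4.2 N steps of GM

**Theorem 4.3.** *Let $\mathbf h\in[0,2]^N$, let $\delta_0,\dots,\delta_N\ge0$, and put $U_k=T_k+\delta_k$. Suppose that*

$$\delta_{k-1}+\frac1{U_{k-1}}\ge\delta_k+\frac{1-c_k}{U_k},\qquad k=1,\dots,N.\tag{4.3}$$

*Then $f(x_N)\le W_{U_0}(x_0)+\frac{\delta_0}2\|g_0\|^2$. In particular, $\mathbf h$ is certified if $\delta_0=0$.*

*Proof.* Set $V_k=W_{U_k}(x_k)+\frac{\delta_k}2\|g_k\|^2$. We have

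$$U_{k-1}-U_k-2h_k=\delta_{k-1}-\delta_k,\qquad 1-c_k=(1-h_k)^2.$$

So (4.3) is (4.2) with $T=U_k$ and $U=U_{k-1}$. Proposition 4.1 and (2.2) give

$$V_k\le V_{k-1}-\tfrac{\delta_k}2\big(\|g_{k-1}\|^2-\|g_k\|^2\big)\le V_{k-1}.$$

Finally $U_N=1+\delta_N$, so $f(x_N)\le V_N$ by item 2 of Proposition 2.1. □

**Example 4.1.** With all $\delta_k=0$, condition (4.3) says that $h_k\le\theta(T_k)$ for every $k$. This is the range in which the induction of [GS26] works, and it contains $[0,3/2]^N$.

The condition is equivalent to $(2-h_k)(T_{k-1}-1)\ge h_k$. For $n=N-k+1$ we have $T_{k-1}-1\le4n$, so it forces $h_k/2\le\frac{4n}{4n+1}$. This range therefore has relative volume at most $\prod_{n=1}^N\frac{4n}{4n+1}=O(N^{-1/4})$.

Positive values of $\delta_k$ replace these separate restrictions by a cumulative one.

**Corollary 4.4.** *A sequence $\mathbf h\in[0,2]^N$ is certified if*

$$\sum_{j=1}^k\frac{c_j}{T_j+1}\ge\frac1{T_k}-\frac1{T_0},\qquad k=1,\dots,N.\tag{4.4}$$

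*Proof.* Let

$$y_k=\min\Big(1,\ \frac1{T_0}+\sum_{j\le k}\frac{c_j}{T_j+1}\Big).$$

By (4.4), $1/T_k\le y_k\le1$. By continuity there is $\delta_k\in[0,1]$ with $\delta_k+1/(T_k+\delta_k)=y_k$, and we may take $\delta_0=0$. Then

$$y_k-y_{k-1}\le\frac{c_k}{T_k+1}\le\frac{c_k}{U_k},$$

which is (4.3). □

## 4.3 Arbitrary steps after a warm-up

Condition (4.4) is not necessary. The next theorem allows all but about $2\sqrt N$ steps to equal 2.

**Theorem 4.5.** *Let $\mathbf h\in[0,2]^N$ with $h_1,\dots,h_m\le\sqrt2$. Put $t=\sum_{k\le m}h_k$ and $S=\sum_{k\le N}h_k$.*

1. *If $t(t+1)\ge2S$, then $\mathbf h$ is certified, so $w(\mathbf h)=1/(1+2S)$.*
2. *If $t(t+2)<2S$ and $h_{m+1}=\dots=h_N=2$, then $w(\mathbf h)>1/(1+2S)$.*

For a given $S$, the two thresholds on $t$ differ by less than $1/2$.

*Proof.* For item 2, take $f_C$ with $C=[-1,1]$ and $x_0=1+t$. Then $x_m=1$ and the later iterates are $\pm1$. Hence $w\ge(1+t)^{-2}>1/(1+2S)$.

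For item 1, put $s=S-t$. If $s=0$, Example 4.1 applies. Assume $s>0$. The hypothesis then reads $t^2\ge t+2s$, so $t>1$. We write $g=g_m$.

**The remaining steps.** For $k\ge m$, choose $\delta_k\in[0,1]$ with $\delta_k+1/(T_k+\delta_k)=1$. Then (4.3) holds for $k>m$. With $\delta=\delta_m$ and $U=1+2s+\delta$, Theorem 4.3 applied to $\mathbf h^{>m}$ gives

$$f(x_N)\le W_U(x_m)+\tfrac\delta2\|g\|^2,\qquad\text{where}\quad\delta=1-\frac1U,\quad\frac{(U-1)^2}U=2s.\tag{4.5}$$

**The warm-up.** We use an inequality in the spirit of [TV23], which corresponds to the primitive sequences of [ZJ26]. With $t_k=h_1+\dots+h_k$, let

$$E_k=\sum_{j\le k}h_j\big[2f_{j-1}+(1-h_j)\|g_{j-1}\|^2\big]-2t_kf_k-t_k(t_k+1)\|g_k\|^2.$$

By (2.1),

$$E_k-E_{k-1}\ge t_k\big[(t_{k-1}+1)(\|g_{k-1}\|^2-\|g_k\|^2)-(h_k-1)\|\Delta_k\|^2\big].$$

For $h_k\le\sqrt2$ we have $2-h_k\ge h_k(h_k-1)$, so the bracket is nonnegative by (2.2). Since $E_0=0$, we get $E_m\ge0$.

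Let $\bar g=\frac1t\sum_{j\le m}h_jg_{j-1}=(x_0-x_m)/t$ and $\chi(p)=\psi(p)-\langle p,x_m\rangle$. By (2.4), $\chi(g)=-f_m-\frac12\|g\|^2$. We also have

$$2h_j\langle g_{j-1},x_{j-1}-x_m\rangle=\|x_{j-1}-x_m\|^2-\|x_j-x_m\|^2+h_j^2\|g_{j-1}\|^2.$$

Convexity of $\chi$, (2.4) and this identity give

$$2t\,\chi(\bar g)\le t^2\|\bar g\|^2-\sum_{j\le m}h_j\big[2f_{j-1}+(1-h_j)\|g_{j-1}\|^2\big].$$

Since $E_m\ge0$, it follows that

$$\chi(\bar g)\le\chi(g)+\tfrac t2\big(\|\bar g\|^2-\|g\|^2\big).\tag{4.6}$$

**Combining the two parts.** Let $q$ be the maximizer defining $W_U(x_m)$. Recall that $T_0=1+2t+2s$, and set

$$u=q-g,\qquad v=\bar g-g,\qquad\alpha=\frac{U-1}{t+2s},\qquad\lambda=\frac t{T_0},\qquad p=g+\alpha u+\lambda v.$$

The inequality $\alpha+\lambda\le1$ is equivalent to $\delta T_0\le t(t+1)$. It holds because $U\le T_0$ gives

$$\delta T_0=T_0-T_0/U\le T_0-1=2S.$$

So $p$ is a convex combination of $g$, $q$ and $\bar g$. By (2.4) we have $\chi(g)\le\chi(q)+\langle g,u\rangle$. Together with (4.6), this gives

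$$\chi(p)\le\chi(q)+(1-\alpha)\langle g,u\rangle+\lambda t\big(\langle g,v\rangle+\tfrac12\|v\|^2\big).$$

Using $p$ in the definition of $W_{T_0}(x_0)$, we obtain

$$\begin{aligned}W_{T_0}(x_0)-W_U(x_m)-\tfrac\delta2\|g\|^2\ge{}&t\langle p,\bar g\rangle-\tfrac{T_0}2\|p\|^2+\tfrac U2\|q\|^2-\tfrac\delta2\|g\|^2\\&-(1-\alpha)\langle g,u\rangle-\lambda t\big(\langle g,v\rangle+\tfrac12\|v\|^2\big).\end{aligned}$$

Expand the right-hand side in $g,u,v$:

- The coefficient of $\|g\|^2$ is $t+(U-\delta-T_0)/2=0$.
- The coefficient of $\langle g,u\rangle$ is $U-1-\alpha(t+2s)=0$.
- The coefficients of $\langle g,v\rangle$, $\langle u,v\rangle$ and $\|v\|^2$ are multiples of $t-\lambda T_0=0$.

By (4.5), what remains is

$$\frac{U-T_0\alpha^2}2\|u\|^2=\frac{U\,(t^2-2s)}{2(t+2s)^2}\|u\|^2\ge0.$$

Combining this with (4.5) gives $f(x_N)\le W_{T_0}(x_0)$. □

**Example 4.2.** If the first $m$ steps equal 1 and the others lie in $[0,2]$, then $t=m$ and $S\le2N$. The small step formula is therefore exact as soon as $m\ge2\sqrt N$.

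# Chapter 5. Size of the regimes

Let $\mathbb P$ denote relative volume in $[0,2]^N$, so that the $h_k$ are independent and uniform. The worst cases are suprema of continuous functions of $\mathbf h$, hence measurable. The objective function is still chosen after $\mathbf h$.

We use Hoeffding's inequality [Hoe63]. If $Y$ is a sum of independent variables with ranges of lengths $\ell_j$, then $\mathbb P(Y\le\mathbb EY-a)\le\exp(-2a^2/\sum\ell_j^2)$ for $a>0$. We do not optimize the constants hidden in $O(\cdot)$.

## 5.1 Smooth convex functions

**Theorem 5.1.** *For $\mathbf h$ uniform in $[0,2]^N$ and $N\to\infty$:*

1. $\mathbb P\big(w=w^{(1)}=b\big)=1-O(N^{-2})$.
2. $\mathbb P\big(w=1/T_0\big)=1-\frac1{2N}+O(N^{-2})$.
3. $\mathbb P\big(w>w^{(1)}\big)\ge\big(\frac5{16}-o(1)\big)N^{-2}$.

We need two preliminary results.

**Proposition 5.2.** *There is a constant $K$ such that*

$$\mathbb P(\mathbf h\text{ is not certified and }c_1\ge K/N)=O(N^{-2}).$$

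*Moreover, $\mathbb P(\mathbf h\text{ is not certified})=O(N^{-1})$.*

*Proof.* We have $\mathbb Ec_j=2/3$, and $\mathbb P(c_j\le a)=1-\sqrt{1-a}\le a$ for $a\in[0,1]$. Comparison with independent uniform variables on $[0,1]$ gives

$$\mathbb P(c_1+\dots+c_k\le a)\le a^k/k!\qquad(a\ge0).\tag{5.1}$$

Fix $\varepsilon=e^{-12}$ and $M=N-\lceil\varepsilon N\rceil$, and let

$$Y=\sum_{j\le M}\frac{c_j}{4(N-j+1)}.$$

Then $\mathbb EY\to\frac16\ln\frac1\varepsilon=2$, and each term lies in $[0,1/(4\varepsilon N)]$. Also $\mathbb ET_M\ge2\varepsilon N$. By Hoeffding's inequality, we have $Y\ge1$ and $T_M\ge\varepsilon N$ outside a set of exponentially small volume.

Assume these two inequalities, and note that $T_j+1\le4(N-j+1)$.

- For $k\ge M$, the left side of (4.4) is at least $Y\ge1$, so (4.4) holds.
- For $k<M$, the left side is at least $(c_1+\dots+c_k)/(4N)$. The right side is $(T_0-T_k)/(T_0T_k)\le4k/(\varepsilon N)^2$. So (4.4) holds if $c_1+\dots+c_k\ge Kk/N$, where $K=16/\varepsilon^2$.

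By (5.1) and $k!\ge(k/e)^k$, the last condition fails with probability at most $(eK/N)^k$. Summing over $k\ge2$ and applying Corollary 4.4 gives the first claim. Including $k=1$ gives the second. □

**Proposition 5.3.** *Let $N\ge3$ and $\mathbf h\in[0,2]^N$ with $h_1\ge1$. Suppose that $\mathbf h^{>2}$ and $\mathbf h^{>3}$ are certified and that $c_3T_2\ge100$. Then $w^{(1)}(\mathbf h)=b(\mathbf h)$.*

*Proof.* Write $T=T_2$. Since $c_3\le1$, we have $T\ge100$. Take $d=1$ and normalize $x_0=1$. Suppose for a contradiction that $2f(x_N)>b(\mathbf h)$. Since $b(\mathbf h)\ge1/(T+8)$, inequality (4.1) gives

$$1\ge|x_1|\ge|x_2|>\sqrt{T/(T+8)}>0.96.$$

First, $|g_2|<0.4$. Otherwise (2.3) gives $x_3^2\le1-0.16\,c_3\le1-16/T$. Since $T_3\ge T-4$, inequality (4.1) would then give

$$2f(x_N)\le\frac{1-16/T}{T-4}\le\frac1{T+8}.$$

Next, $x_1$ and $x_2$ have the same sign. Otherwise $h_2|g_1|=|x_1|+|x_2|$, so $g_0\ge|g_1|\ge0.96$. Then $x_1=1-h_1g_0\le0.04$, which forces $x_1<0$ and $x_2\in[0.96,1]$. Smoothness would give $g_2\ge g_0-0.04>0.4$.

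Thus $|x_2|=|x_1|-h_2|g_1|$. Let $q$ be the maximizer defining $W_T(x_2)$. We have $|q|\le|g_2|\le|g_1|\le g_0\le1$ and $\psi\ge0$, so

$$f(x_N)\le|q|\,|x_2|-\tfrac T2q^2\le|q|\,|x_1|-\tfrac{T_1}2q^2.$$

- If $x_1>0$, then $x_1\le1-h_1|q|$. Hence $f(x_N)\le|q|-\frac{T_0}2q^2\le\frac1{2T_0}$.
- If $x_1<0$, then $|x_1|\le h_1-1$. Hence $f(x_N)\le\frac{(h_1-1)^2}{2T_1}$.

Both cases contradict our assumption. So $w^{(1)}\le b$, and (3.2) concludes. □

*Proof of Theorem 5.1.* **Item 1.** The equalities hold if $\mathbf h$ is certified. By Theorem 4.2 they also hold if $\mathbf h^{>1}$ is certified. By Proposition 5.2 and independence, the probability that neither is certified is at most

$$O(N^{-2})+\mathbb P(c_1<K/N)\;\mathbb P(\mathbf h^{>1}\text{ is not certified})=O(N^{-2}).$$

**Item 2.** By item 1 and (3.1), it suffices to estimate $\mathbb P(h_1>\theta(T_1))$. The number $a=2-\theta(T)$ satisfies $a=2(1-a)^2/T$, so $2/T-8/T^2\le a\le2/T$. Since $h_1$ is independent of $T_1$,

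$$\mathbb P(h_1>\theta(T_1))=\mathbb E[T_1^{-1}]+O(\mathbb E[T_1^{-2}]).$$

The variable $T_1\in[1,4N]$ has mean $\tau=2N-1$ and variance $O(N)$. It is at least $N$ outside a set of exponentially small volume. Hence $\mathbb E[T_1^{-2}]=O(N^{-2})$. The identity

$$\frac1{T_1}=\frac1\tau-\frac{T_1-\tau}{\tau^2}+\frac{(T_1-\tau)^2}{\tau^2T_1}$$

then gives $\mathbb E[T_1^{-1}]=\frac1{2N}+O(N^{-2})$.

**Item 3.** Consider the event on which $\mathbf h^{>2}$ and $\mathbf h^{>3}$ are certified, $c_3T_2\ge100$, and $|T_2-2N|\le N^{2/3}$. It is independent of $(h_1,h_2)$. Its probability tends to 1 by Proposition 5.2, (5.1) and Chebyshev's inequality.

Write $h_i=2-\eta_i/N$ for $i=1,2$. On this event, uniformly for bounded $\eta_1,\eta_2\ge0$,

$$T_0=T_2+8+o(1),\qquad\frac{T_1}{(h_1-1)^2}=T_2+4+4\eta_1+o(1),$$

$$\frac{T_2+h_2}{(h_1-1)^2(h_2-1)}=T_2+2+4\eta_1+2\eta_2+o(1).$$

For large $N$, the lower bound (3.3) therefore exceeds $b$ on any fixed compact subset of

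$$\{\eta_1>0,\quad0<\eta_2<1,\quad2\eta_1+\eta_2<3\}.$$

There we have $b=w^{(1)}$ by Proposition 5.3. This region has area $5/4$, and $(\eta_1,\eta_2)$ has density $1/(4N^2)$. Exhausting the region by compact subsets proves item 3. □

## 5.2 Smooth strongly convex functions

Fix $\kappa=\mu/L\in(0,1/2)$ and let $P_{i,j}=\prod_{i<k\le j}(1-\kappa h_k)\in(0,1]$. For three consecutive, possibly empty, blocks of small, big and small steps, Daccache's formula [Dac19, (4.45)] is

$$G_{i,j}=\Big(\frac\kappa{\kappa-1+P_{0,i}^{-1}}\Big)^2\ \prod_{i<k\le j}(1-h_k)^2\ \cdot\frac\kappa{\kappa-1+P_{j,N}^{-2}},\qquad0\le i\le j\le N.$$

The analogue of $b$ is $\max(G_{0,0},G_{0,1})$. We show that Theorem 5.1 does not carry over, even if all the $G_{i,j}$ are used.

**Theorem 5.4.** *For each $\kappa\in(0,1/2)$ there is $c>0$ such that, for all sufficiently large $N$,*

$$\mathbb P\Big(w_\kappa(\mathbf h)\ge e^{cN}\max_{i\le j}G_{i,j}\Big)\ge1-e^{-cN}.$$

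*Functions of one variable suffice for this lower bound.*

*Proof.* Choose an integer $n$ with $\frac{4n}\kappa(1-\kappa)^n\le\frac12$. Divide the first $n\lfloor N/n\rfloor$ indices into consecutive blocks of length $n$. Call a block *big* if all its steps are at least $2-\frac1{2n}$. Let $J$ be the number of big blocks.

**The function.** Set $r_N=\gamma_N=1$ and proceed backwards. If $k$ is not in a big block, let

$$\gamma_{k-1}=\frac{\gamma_k}{1-\kappa h_k},\qquad r_{k-1}=r_k+h_k\gamma_{k-1}.$$

If $k$ is in a big block, let

$$\gamma_{k-1}=\frac{2r_k-\gamma_k}{h_k-1},\qquad r_{k-1}=r_k+\gamma_{k-1}-\gamma_k.$$

By backward induction, $r_{k-1}\ge r_k$ and $\kappa r_k\le\gamma_k\le r_k$. Indeed, $\gamma_{k-1}-\gamma_k$ is nonnegative, and it equals $\kappa(r_{k-1}-r_k)$ in the first case and $r_{k-1}-r_k$ in the second.

Let $f'$ be the odd piecewise linear function through the origin and the points $(r_k,\gamma_k)$, extended with slope 1. With $f(0)=0$, this defines $f\in\mathcal F_{\kappa,1}(\mathbb R)$. In both cases $|r_{k-1}-h_k\gamma_{k-1}|=r_k$. So GM started at $r_0$ satisfies $|x_k|=r_k$ and $f(x_N)=1/2$.

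**The gain from a big block.** Consider a big block ending at index $k$. Along it, the difference $r-\gamma$ keeps the value $a=r_k-\gamma_k\le(1/\kappa-1)\gamma_k$. The recursion becomes $\gamma_{l-1}=(\gamma_l+2a)/(h_l-1)$, so

$$\gamma_{k-n}\le\frac{\gamma_k+2na}{(1-\frac1{2n})^n}\le\frac{4n}\kappa\gamma_k.$$

Since $P_{k-n,k}\le(1-\kappa)^n$, we get $P_{k-n,k}\,\gamma_{k-n}\le\gamma_k/2$. Outside the big blocks, $(1-\kappa h_k)\gamma_{k-1}=\gamma_k$. Therefore $P_{0,N}\gamma_0\le2^{-J}$, and

$$w_\kappa(\mathbf h)\ge r_0^{-2}\ge\kappa^2\,4^JP_{0,N}^2.\tag{5.2}$$

Blocks are big independently, each with probability $(4n)^{-n}$. Put $\beta=(4n)^{-n}/(2n)$. By Hoeffding's inequality, $J\ge\beta N$ outside a set of exponentially small volume.

**The formulas.** For $y\in(0,1]$ we have $\kappa/(\kappa-1+1/y)\le y$. Hence

$$G_{i,j}\le P_{0,N}^2\prod_{i<k\le j}\rho_k,\qquad\rho_k=\Big(\frac{1-h_k}{1-\kappa h_k}\Big)^2.$$

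The variables $\rho_k$ are bounded. Moreover,

$$\mathbb E\ln|1-h_k|=-1=\mathbb E\ln(1-h_k/2)<\mathbb E\ln(1-\kappa h_k),$$

so $\mathbb E\ln\rho_k<0$. Thus $\mathbb E\rho_k^\sigma\le1$ for some $\sigma>0$. Markov's inequality and a union bound give

$$\mathbb P\Big(\max_{i\le j}G_{i,j}>2^{\beta N}P_{0,N}^2\Big)\le(N+1)^2\,2^{-\sigma\beta N}.$$

With (5.2), we obtain $w_\kappa\ge\kappa^22^{\beta N}\max G_{i,j}$ outside a set of exponentially small volume. □

The constant $c$ given by this proof is very small, so the theorem does not conflict with the strongly convex experiments of [Dac19], which have $N\le30$.

# Chapter 6. Conclusion

## 6.1 Research Outcomes

**Exact bounds.** For smooth convex functions, two of Daccache's formulas give the exact worst case outside a fraction $\Theta(N^{-2})$ of $[0,2]^N$. The small step formula alone misses a fraction $\frac1{2N}+O(N^{-2})$, and the leading term comes entirely from the first step.

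**Limits.** No further one-dimensional example can reduce the order $N^{-2}$. For fixed $\mu/L\in(0,1/2)$, the gains from separate runs of big steps multiply, and the three-block formulas fail on almost the whole cube as $N\to\infty$.

**Warm-up.** For a sequence in $[0,2]^N$ with sum $S$, a warm-up with steps at most $\sqrt2$ and sum $\sqrt{2S}$ makes the small step formula exact. This sum cannot be lowered by more than an additive constant.

## 6.2 Further research

We have not shown that the constant $5/16$ is sharp, and (3.3) is only a lower bound for the regime $(B,B,S^{N-2})$. It would also be useful to know how large $N$ must be, in terms of $\kappa$, before the behavior of Theorem 5.4 appears. Finally, Theorem 4.3 relies on the monotonicity of the gradient norm, so cubes $[0,H]^N$ with $H>2$ need another argument.
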